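# A Short Proof of a Corrected Convergence Theorem for a Modified Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros (2009) stated a semilocal convergence theorem for a modified Newton method under four alternative sets of conditions. The theorem is false as printed. We give a short proof of a corrected version, in which one identity controls the majorizing sequence and one telescoping sum gives uniqueness. Let $M$ be the Lipschitz constant of the nondifferentiable part of the operator, and let $K$, $L$ be the Lipschitz and center-Lipschitz constants of the derivative used in the method. Under three of the four original alternatives we obtain all the original conclusions if $M\le 1/2$, or if $L\le K$ and $M\le M_\star=0.5676\ldots$. The bound $M_\star$ cannot be increased, and the remaining alternative is insufficient for every $M\in[0,1)$. We also give an explicit sufficient condition valid for all $M<1$.

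**AMS (MOS) Subject Classification Codes:** 65J15, 47J25, 49M15

**Key Words:** Modified Newton Method, Banach Space, Nondifferentiable Operator, Majorizing Sequence, Center-Lipschitz Condition.

## 1. Introduction

Let $\mathcal X$, $\mathcal Y$ be Banach spaces, let $\mathcal D\subseteq\mathcal X$ be convex, and let $F:\mathcal D\to\mathcal Y$ be continuous. We wish to solve

$$F(x)=0. \tag{1.1}$$

When $F$ has no derivative, one can borrow the derivative of a nearby operator $G$, Fréchet differentiable on $\mathcal D$, and iterate

$$x_{n+1}=x_n-G'(x_n)^{-1}F(x_n)\quad(n\ge0),\qquad x_0\in\mathcal D. \tag{1.2}$$

Throughout, $G'(x_0)$ has a bounded inverse $\Gamma$, and there are constants $K,L>0$ and $M,\eta\ge0$ such that, for $x,y\in\mathcal D$,

$$
\begin{aligned}
\|\Gamma F(x_0)\|&\le\eta,\\
\|\Gamma((F-G)(x)-(F-G)(y))\|&\le M\|x-y\|,\\
\|\Gamma(G'(x)-G'(y))\|&\le K\|x-y\|,\\
\|\Gamma(G'(x)-G'(x_0))\|&\le L\|x-x_0\|.
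\end{aligned}\tag{1.3}
$$

We write $\mu=1-M$ and denote closed balls by $\overline U(x_0,r)$.

The classical sufficient condition for convergence is $2K\eta\le\mu^2$ with $M<1$; see [3, Theorem 1], and [9] for the general majorant theory. In order to weaken it, Argyros [3] used the sequence

$$t_0=\frac1L,\qquad t_1=t_0-\eta,\qquad t_{n+1}=t_n-\frac{\big(K(t_{n-1}-t_n)+2M\big)(t_{n-1}-t_n)}{2Lt_n}. \tag{1.4}$$

Decreasing majorants also appear in [2]. The main result of [3], Theorem 6 together with Lemma 5, assumes one of four conditions, recalled in Section 3. It asserts that $t_n$ decreases to some $t^\star\ge0$ and that, if $\overline U(x_0,t_0-t^\star)\subseteq\mathcal D$, the iterates stay in this ball and converge to a solution $x^\star$, with

$$\|x_{n+1}-x_n\|\le t_n-t_{n+1},\qquad \|x_n-x^\star\|\le t_n-t^\star. \tag{1.5}$$

Uniqueness in the ball is asserted under a further inequality.

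**This statement cannot be proved as printed:** all four conditions can hold for an equation with no solution (Proposition 5). We prove the following instead.

- All the conclusions hold whenever the terms of (1.4) are positive, and uniqueness needs no further inequality (Theorem 2).
- For $M<1$, two explicit inequalities ensure positivity (Lemma 1).
- Three of the four original conditions imply these inequalities if $M\le1/2$, or if $L\le K$ and $M\le M_\star$ (Theorem 4).

Two ideas come from earlier work. Carrying a bound on the residual through the induction is the approach of Ferreira and Svaiter [6] in their simplified proof of Kantorovich's theorem. The use of a conserved quantity of the majorizing recurrence is classical for $K=L$; see Ortega [7] and Rheinboldt [8]. For $L<K$, the usual technique is to bound the steps by a geometric progression [1], [4]. Lemma 1 replaces that comparison by a monotone quantity. Another simplified proof for Newton's method, based on telescopic series, is due to Argyros and Ren [5]. No result of these papers is used in our proofs.

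If $\eta=0$, both sequences are constant and the ball above is the single point $x_0$, which solves (1.1). We therefore assume $\eta>0$ from now on.

## 2. Semilocal convergence using a decreasing majorizing sequence

Put

$$d_n=t_n-t_{n+1},\qquad e_n=Lt_nd_n,\qquad b_n=Lt_n-M.$$

The numbers $d_n$ and $e_n$ will bound the step and the residual. Recurrence (1.4) says that $e_0=\eta$ and

$$e_{n+1}=\frac K2d_n^2+Md_n,\qquad\text{so that}\qquad e_n-e_{n+1}=b_nd_n-\frac K2d_n^2. \tag{2.1}$$

**Lemma 1.** *Suppose that $M<1$ and*

$$2L\eta\le(1-M)^2,\qquad \frac K2\eta+M\le\Big(1-\frac{L\eta}{1-M}\Big)^2. \tag{2.2}$$

*Then every $t_n$ is defined and positive.*

*Proof.* By (2.2), the numbers

$$P=\mu-\frac{2L\eta}\mu,\qquad Q=\Big(1-\frac{L\eta}\mu\Big)^2-M-\frac K2\eta$$

are nonnegative. Set $s_n=b_n/\mu$. We prove by induction that

$$0<s_n\le1,\qquad 0<e_n\le\eta s_n^2. \tag{2.3}$$

This holds for $n=0$, since $s_0=1$. If it holds for $n$, then $Lt_n=M+\mu s_n\ge s_n>0$. Hence $t_{n+1}$ is defined and $0<d_n\le\eta s_n$. It follows that $e_{n+1}>0$ and, as $L\eta/\mu\le1/2$, that $s_{n+1}=s_n-Ld_n/\mu$ lies in $(0,1]$. Finally, by (2.1),

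$$
\begin{aligned}
(\eta s_{n+1}^2-e_{n+1})-(\eta s_n^2-e_n)
&=Ps_nd_n+\Big(\frac{L^2\eta}{\mu^2}-\frac K2\Big)d_n^2\\
&=\frac{d_n}{\eta}\big(P(\eta s_n-d_n)+Qd_n\big)\ \ge\ 0.
\end{aligned}\tag{2.4}
$$

So (2.3) holds for $n+1$. □

**Theorem 2.** *Assume (1.3), and suppose that every $t_n$ is positive, as is the case under the hypotheses of Lemma 1. Then $t_n$ decreases to a limit $t^\star$ with $t_0-t^\star\le\mu/L$.*

*If $\overline U(x_0,t_0-t^\star)\subseteq\mathcal D$, the iterates (1.2) are defined, stay in this ball, and converge to a solution $x^\star$ of (1.1) in the ball. The estimates (1.5) hold, and $x^\star$ is the only solution in $\mathcal D\cap\overline U(x_0,\mu/L)$.*

*Proof.* By (2.1) and induction, all $d_n$ and $e_n$ are positive. Thus $t_n$ decreases to some $t^\star\ge0$, and $d_n,e_n\to0$. Since $b_n$ decreases, summing (2.1) gives

$$0<e_n\le\sum_{k\ge n}b_kd_k\le b_n(t_n-t^\star). \tag{2.5}$$

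In particular $b_n>0$. Hence $Lt^\star\ge M$, that is, $t_0-t^\star\le\mu/L$.

Replacing $F,G$ by $\Gamma F,\Gamma G$ changes neither the iterates nor the solutions, so we may assume $G'(x_0)=I$. Integrating $G'$ along the segment between $x,y\in\mathcal D$ and using (1.3), we get

$$\|F(y)-F(x)-G'(x)(y-x)\|\le\Big(M+\frac K2\|y-x\|\Big)\|y-x\|, \tag{2.6}$$

$$\|F(y)-F(x)-(y-x)\|\le\Big(M+\frac L2\|x-x_0\|+\frac L2\|y-x_0\|\Big)\|y-x\|. \tag{2.7}$$

*Existence.* We claim that

$$\|x_n-x_0\|\le t_0-t_n,\qquad\|F(x_n)\|\le e_n. \tag{2.8}$$

This is true for $n=0$. If it is true for $n$, then $\|I-G'(x_n)\|\le1-Lt_n<1$. By the Neumann series, $G'(x_n)$ is invertible with $\|G'(x_n)^{-1}\|\le1/(Lt_n)$. Thus $\|x_{n+1}-x_n\|\le d_n$, so $\|x_{n+1}-x_0\|\le t_0-t_{n+1}$ and $x_{n+1}\in\mathcal D$. Now (1.2) and (2.6) give

$$\|F(x_{n+1})\|\le Md_n+\frac K2d_n^2=e_{n+1},$$

which proves the claim. Summing the bounds on the steps shows that $x_n$ converges to a point $x^\star$ of the ball and that (1.5) holds. Since $e_n\to0$, we have $F(x^\star)=0$.

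*Uniqueness.* Let $y\in\mathcal D$ satisfy $F(y)=0$ and $L\|y-x_0\|\le\mu$. By (2.8), $L\|x_n-x_0\|\le\mu-b_n$. For $x=x_n$, the first factor on the right of (2.7) is therefore at most $1-b_n/2$. With (2.5), this gives

$$\frac{b_n}2\|y-x_n\|\le\|F(x_n)\|\le b_n(t_n-t^\star).$$

Dividing by $b_n$ and letting $n\to\infty$, we find $y=x^\star$. □

**Remark 3.** A sequence (1.4) that is well defined and decreases to a nonnegative limit has positive terms. So Theorem 2 covers every choice of constants for which the conclusion of [3, Lemma 5] is true. The uniqueness hypotheses (3.13) and (3.14) of [3] are unnecessary.

## 3. Semilocal convergence under the original conditions

The convergence proof is complete. This section only translates the hypotheses of [3] into (2.2) and shows where they fail. They are phrased in terms of

$$C(t,x)=\frac{Kt+2M}{Kt+M+\sqrt{M^2+2Lxt(Kt+2M)}},\qquad f_t(x)=1-x-C(t,x),$$

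where we have expanded the radicand of [3], and the numbers

$$\beta=2L\eta,\quad \kappa=\frac K{2L},\quad \beta_0=\frac4{M+2+\sqrt{(M+2)^2+4(\kappa-1)}},\quad\beta_1=\min\{\beta_0,\kappa\}.$$

The four alternatives are:

- **(a)** $f_{t_0}$ has a zero in $[\beta,\kappa]$;
- **(b)** (a) holds, $K+M\ge L$, and $f_{t_0}(\beta)\ge0$;
- **(c)** $f_{t_1}$ has a zero in $[0,\kappa]$, and $\beta<\beta_0$;
- **(d)** (c) holds, and $f_{t_1}(\beta_1)\le0\le f_{t_1}(\beta)$.

The square root in $C$ can be removed. For $t,x>0$, the number $c=C(t,x)$ lies in $(0,1)$ and solves

$$2Lxt\,c^2-Kt(1-c)^2-2M(1-c)=0.$$

The left side increases strictly with $c\in[0,1]$. Evaluating it at $c=1-x$, we see that for $0<x<1$ the number $f_t(x)$ has the same sign as

$$p_t(x)=(1-x)^2-\kappa x-\frac M{Lt}. \tag{3.1}$$

For $x\ge1$ we have $f_t(x)<0$. Note that $p_t(x)$ is strictly decreasing in $x\in[0,1]$ and nondecreasing in $t$.

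Let $\mu_\star$ be the only root of $2z^3-5z+2$ in $(0,1)$, and put $M_\star=1-\mu_\star=0.5676\ldots$. The function $\psi(x)=\frac52x-x^2$ increases strictly on $[0,1]$, and $\psi(\mu^2)-\mu=-\frac\mu2(2\mu^3-5\mu+2)$. Hence, for $0\le M<1$,

$$M\le M_\star\iff\mu\le\psi(\mu^2). \tag{3.2}$$

**Theorem 4.** *Assume (1.3) and one of (a), (b), (d). Suppose that $M\le1/2$, or that $L\le K$ and $M\le M_\star$. Then (2.2) holds, and so Theorem 2 applies.*

*Proof.* Each of the three alternatives gives $\beta<1$, $\beta\le\kappa$ and $p_{t_0}(\beta)\ge0$. For (a) and (b) this follows directly from (3.1). Under (d), we have $t_1>0$ because $\beta<\beta_0<2$. Then $f_{t_1}(\beta)\ge0$ gives $\beta<1$ and $p_{t_0}(\beta)\ge p_{t_1}(\beta)\ge0$. It also gives $f_{t_1}>0$ on $(0,\beta)$, whence $\beta\le\beta_1\le\kappa$.

Since $\kappa\beta=K\eta$, in all three cases

$$\beta<1,\qquad\beta^2\le K\eta\le(1-\beta)^2-M. \tag{3.3}$$

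Suppose $M\le1/2$. Then (3.3) gives $\beta\le\mu/2\le\mu^2$. Also $L\eta/\mu\le\beta$, so $(1-L\eta/\mu)^2\ge(1-\beta)^2\ge K\eta+M$. This proves (2.2).

Suppose $L\le K$ and $1/2<M\le M_\star$. Then $K\eta\ge\beta/2$, so (3.3) and (3.2) give $\psi(\beta)\le\mu\le\psi(\mu^2)$. Thus $\beta\le\mu^2$. With $Q$ as in Lemma 1, (3.3) also gives

$$2Q\ge2\Big(1-\frac\beta{2\mu}\Big)^2-(1-\beta)^2-M.$$

As a function of $\beta\in[0,\mu^2]$, the right side has derivative at most $3-2/\mu<0$. Its value at $\mu^2$ is $\psi(\mu^2)-\mu\ge0$. Hence $Q\ge0$, and (2.2) follows. □

The inequality $L\le K$ is the normal situation, recorded as (2.15) in [3]. We next show that Theorem 4 admits neither a larger value of $M_\star$ nor the alternative (c).

**Proposition 5.** *Let $K=L=1$. In each of the following cases there is an equation with no solution that satisfies (1.3), the inclusion $\overline U(x_0,1/L)\subseteq\mathcal D$, and the stated conditions:*

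1. *any $M\in(M_\star,1)$, with (a) and (b);*
2. *any $M\in[0,1)$, with (c);*
3. *$M=0.8$, with all of (a)–(d).*

*Proof.* Take $\mathcal X=\mathcal Y=\mathbb R$, $\mathcal D=[-2,2]$, $x_0=0$, and

$$G(x)=\frac{x^2}2-x,\qquad F(x)=G(x)+Mx+\eta.$$

Then (1.3) and the inclusion hold, and $F$ has no real zero if $\beta=2\eta>\mu^2$. Here $\kappa=1/2$, $p_{t_0}=\mu-\psi$, and $\beta_0>2/(M+2)\ge\mu^2$.

(1) Choose $\beta\in(0,1/2)$ with $\psi(\beta)=\mu$. Then $f_{t_0}(\beta)=0$, so (a) and (b) hold. By (3.2), $\beta>\mu^2$.

(2) Choose $\mu^2<\beta<\min\{\beta_0,2\mu\}$. Then $t_1>M$, so $p_{t_1}(0)>0\ge p_{t_1}(1/2)$. Thus (c) holds, even with a positive zero.

(3) Choose $\eta=0.03$, so that $F(x)=\frac12(x-0.2)^2+0.01$. We have

$$p_{t_0}(\beta)\ge p_{t_1}(\beta)=0.94^2-0.03-\frac{0.8}{0.97}>0,\qquad p_{t_1}(\tfrac12)\le p_{t_0}(\tfrac12)=-0.8.$$

Both functions therefore have a zero in $(\beta,1/2)$. Since $\beta_1=1/2<\beta_0$, all four conditions hold. □

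**Remark 6.** The induction in [3, Lemma 5] uses $C(t_0,\cdot)$ at every stage, where $C(t_k,\cdot)$ is required. For $M=0$ the function $C$ does not depend on $t$, and the substitution is harmless. For $M>0$, the term $M/(Lt)$ in (3.1) grows as $t$ decreases, and the step fails.

## 4. Special cases and applications

**(1) Newton's method.** Let $F=G$, $M=0$ and $L\le K$. Then (2.2) reads $2L\eta\le1$ and $K\eta\le2(1-L\eta)^2$. Solving for $\eta$ gives

$$2\overline K\eta\le1,\qquad\overline K=\frac18\Big(K+4L+\sqrt{K^2+8KL}\Big).$$

This is exactly condition (4.2) of [3]. Weaker conditions for Newton's method, obtained from modified majorizing sequences, can be found in [4].

**(2) The classical condition.** Let $L\le K$, $M<1$ and $2K\eta\le\mu^2$. Then $P\ge0$ and

$$Q\ge\Big(1-\frac{K\eta}\mu\Big)^2-M-\frac K2\eta=\frac{(\mu^2-2K\eta)(2\mu-K\eta)}{2\mu^2}\ge0,$$

so (2.2) holds.

If $L=K$, then (2.1) is Taylor's formula for $g(r)=\frac K2r^2-\mu r+\eta$, and it gives $e_n=g(t_0-t_n)$. Since $t_0-t^\star\le\mu/K$, the number $t_0-t^\star$ is the smaller zero $r^\star$ of $g$. In general,

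$$d_{n+1}=\frac{(Kd_n/2+M)\,d_n}{1-L(d_0+\dots+d_n)}, \tag{4.1}$$

so by induction lowering $L$ increases no $d_n$. Hence $t_0-t^\star\le r^\star$ for $L\le K$. Theorem 2 thus also yields Theorems 1 and 3(2) of [3] for $M<1$, with their increasing majorants read as in formulas (2.25) and (2.26) there.

When $L=K$, $0<M<1$ and $2K\eta=\mu^2$, we get $Lt^\star=M$, and (4.1) shows that $d_{n+1}/d_n\to1$. No argument that bounds the $d_n$ by a convergent geometric series can therefore prove Lemma 1.

**Example.** Following [3, Example 1], take $\mathcal D=[0.49,1.51]$, $x_0=1$, and

$$G(x)=x^3-0.49,\qquad F(x)=G(x)+0.1\,|x-1|.$$

Then $\eta=0.17$, $K=3.02$ and $L=2.51$. The classical condition fails, because $2K\eta>1$. With the value $M=0.1$ used in [3], the sequence (1.4) breaks down, since $t_4\approx-0.22$. However, $G'(1)=3$, so (1.3) holds with $M=1/30$. For this value,

$$2L\eta=0.8534<\mu^2,\qquad \frac K2\eta+M<0.30<\Big(1-\frac{L\eta}\mu\Big)^2,\qquad\frac\mu L<0.51.$$

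Lemma 1 and Theorem 2 show that the method converges.

## Conclusion

For $M<1$, condition (2.2) and the inclusion of the ball in $\mathcal D$ give existence, uniqueness and the error bounds (1.5). The proof rests on the identity (2.4) and the sum (2.5). Alternatives (a), (b) and (d) of [3] imply (2.2) when $M\le1/2$, and also when $L\le K$ and $M\le M_\star$. The printed theorem has counterexamples for every $M\in(M_\star,1)$ and, under alternative (c), for every $M\in[0,1)$.
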